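# Generic sensitivity analysis for nonlinear optimal control problems with final-state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a Sard theorem for optimal control problems that are fully nonlinear in the control. The control set is compact and stratified, for instance a finite set, a polytope or a ball. For a residual set of smooth time-dependent dynamics and running costs, a relaxed control has at most one Pontryagin costate up to scaling, unless it is bang-bang with finitely many switchings. For such data and any $k$ smooth final-state constraints, all strong local solutions are normal and have a unique multiplier, provided that the right-hand side avoids a set of Hausdorff dimension at most $k-\frac12$. Around every other feasible right-hand side, the classical and relaxed values coincide, are semiconcave, and have a second-order expansion almost everywhere. No qualification or second-order condition is assumed. The same holds for generic autonomous data if the control set has no vertex or if no equilibrium is reachable.

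**Key-words:** optimal control, sensitivity analysis, Young measures, abnormal minimizers, Sard theorem, genericity, semiconcavity.

## 1 Introduction

Consider an optimal control problem with final-state constraints whose data depend on a parameter $\theta$, and let $V(\theta)$ be its value. Bonnans, Pfeiffer and Serea [4] expand $V$ to second order by relaxing the problem with Young measures. They assume that the reference solution is classical, remains optimal after relaxation, and is qualified. They also need a compatibility between Lagrange and Pontryagin multipliers, a quadratic growth of the Hamiltonian, and a coercive second variation. All these conditions bear on the unknown solution. Our aim is to find out how much of sensitivity analysis holds for typical problems without any of them.

In nonlinear programming, the answer is due to Spingarn and Rockafellar [20]: by Sard's theorem, the usual conditions hold for almost every perturbation. Sard's theorem fails in infinite dimension [14]. For inequality constraints, monotonicity still gives calmness almost everywhere [10], but this does not apply to equalities. The obstacle is the presence of abnormal minimizers, which are also responsible for relaxation gaps [21, 17, 16].

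We obtain the following results for smooth time-dependent dynamics and running costs in a residual set. The control set is assumed to be stratified as in hypothesis 1.

- Every relaxed control has at most one costate up to scaling, unless it is bang-bang with at most $3n-2$ switchings, where $n$ is the state dimension (theorem 6).
- For every initial state, smooth final cost and system of $k$ smooth constraints, all strong local solutions are normal with a unique multiplier, except for right-hand sides in a set of dimension at most $k-\frac12$ (theorem 16).
- At the remaining feasible right-hand sides, and for every smooth perturbation of the data, $V$ is locally semiconcave and equal to the classical value. Its directional derivatives are given by the multipliers, and it has a second-order expansion almost everywhere (theorem 18).
- If the control set has no vertex, the dynamics regularize the value function. A Lipschitz initial cost produces a locally semiconcave value at all positive times, even when the control ranges over a circle and $n$ is arbitrary (theorem 21).

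The solutions may slide, chatter or be singular. For generic autonomous data, theorems 16 and 18 apply when the control set has no vertex or when no equilibrium is reachable. We do not treat the remaining autonomous case. Unlike [4], we do not identify the second-order term with the value of an accessory problem.

The closest earlier results concern control-affine systems. Bonnard and Kupka [5], for one input, and Chitour, Jean and Trélat [9], for several, proved that generic singular trajectories have corank one. With several unconstrained inputs and a quadratic cost, singular minimizers are generically absent [9], and their absence gives semiconcavity [7]. Rifford [18] proved the minimizing Sard property for generic sub-Riemannian distributions. See also [1] for smoothness on an open dense set and [6] for generic free-endpoint problems. With a compact control set, abnormal minimizers cannot be removed, since they occur on the boundary of the reachable set. We show instead that they reach few points.

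Our approach has three stages. We first deform Young measures by moving the control inside its stratum and by changing time at a control-dependent speed. This variant of the Dubovitskii–Milyutin change of time [11] is two-sided, is weakly continuous, and preserves classical controls. We then show that two independent costates produce a formal solution of an overdetermined system, which transversality excludes. Differentiating along accumulating zeros is an idea of [3, 2], and replacing measurable controls by smooth ones is familiar from observability theory [13]. Finally, an abnormal minimizer of corank one forces a square-root singularity of the value, and such singularities are rare.

Section 2 introduces the deformations. Section 3 proves the generic bound on the corank, and section 4 the Sard theorem. Section 5 contains the sensitivity analysis and section 6 three examples. The standard results that we use are stated in the appendix.

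## 2 Deformations of relaxed controls

### 2.1 Setting

Smooth means $C^\infty$. Let $U\subset\mathbb R^m$ be nonempty and compact. A *tangent field* is a smooth compactly supported vector field on $\mathbb R^m$ whose flow preserves $U$. Its product with a smooth function is again a tangent field.

**Hypothesis 1.** The set $U$ is a finite disjoint union of connected embedded submanifolds, called strata. Every vector tangent to a stratum at a point $u$ is the value at $u$ of a tangent field.

This is assumed throughout. It holds for finite sets, polytopes, and compact manifolds with or without boundary. The strata of dimension zero are called *vertices*. A circle, or a ball of dimension at least two, has no vertex.

Let $\mathcal D$ be the Fréchet space of smooth maps
$$F=(\ell,f):\ (t,u,y)\in\mathbb R\times\mathbb R^m\times\mathbb R^n\longmapsto F(t,u,y)\in\mathbb R\times\mathbb R^n$$
that are bounded together with each of their derivatives. Let $\mathcal D_a$ be the subspace of maps independent of $t$. For $F\in\mathcal D_a$, a point $y$ is an *equilibrium* if $0\in\operatorname{conv}f(U,y)$.

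A *relaxed control* is a Young measure $\mu=\mu_t\,dt$ on $[0,T]\times U$. It is *classical* if $\mu_t$ is a Dirac mass for a.a. $t$. It is *bang-bang* if it is classical, takes its values in the vertices, and has finitely many switchings. The trajectory $y[\mu]$ and the cost are defined by
$$\dot y_t=\int_U f(t,u,y_t)\,d\mu_t(u),\quad y_0=y^0,\qquad J(\mu)=\int\ell(t,u,y_t)\,d\mu+\phi(y_T).$$
Let $K=\{0\}^{k_E}\times\mathbb R_-^{k-k_E}$, with $k\ge1$. For $b\in\mathbb R^k$, we consider the problem
$$\operatorname{Min}_\mu\ J(\mu)\quad\text{s.t.}\quad\Phi(y_T[\mu])-b\in K,\tag{$\mathcal P_b$}$$
where $\phi$ and $\Phi$ are smooth.

A *solution* is a global relaxed minimizer. A *strong solution* is a feasible control that is optimal among the feasible controls with a uniformly close trajectory. We use this term in both the relaxed and the classical sense; in the latter, the control and its competitors are all classical.

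### 2.2 Costates and corank

A *costate* of $\mu$ is a row vector $P_t=(\rho,p_t)$, with $\rho$ constant, such that
$$-\dot p_t=\int_U H_y\,d\mu_t,\qquad\text{where }H=\rho\ell+pf.$$
The function $H$ and its partial derivatives are evaluated at $(t,u,y_t,P_t)$. The costate is a *Pontryagin costate* if, for a.a. $t$, $\mu_t$ is concentrated on the minimizers of $H$ over $U$.

A *multiplier* is a nonzero pair $(\rho,\lambda)$, with $\rho\ge0$ and $\lambda\in N_K(\Phi(y_T)-b)$, such that the costate ending at $(\rho,\rho\phi'(y_T)+\lambda\Phi'(y_T))$ is a Pontryagin costate. It is *abnormal* if $\rho=0$.

**Definition 2.** A costate is *stationary* if there is a primitive $e$ of $t\mapsto\int_U\partial_tH\,d\mu_t$ such that, at every $(t,u)\in\operatorname{supp}\mu$,
$$H=e_t\qquad\text{and}\qquad H_u\,\xi(u)=0\ \text{ for all tangent fields }\xi.\tag{2.1}$$
The *corank* of $\mu$ is the dimension of the vector space of its stationary costates.

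### 2.3 Deformations

A *deformation* is a finite list $(w_j,\chi_j,\xi_j)_{j\le N}$, where $w_j(s,u)$ and $\chi_j(s)$ are smooth functions and $\xi_j$ is a tangent field. For small $c\in\mathbb R^N$, set
$$v=\frac{T\,(1+\sum_jc_jw_j)}{\int(1+\sum_jc_jw_j)\,d\mu},\qquad \tau(s)=\int_{[0,s]\times U}v\,d\mu,$$
$$\Theta_s=e^{c_1\chi_1(s)\xi_1}\circ\dots\circ e^{c_N\chi_N(s)\xi_N}.$$
The map $\tau$ is a bi-Lipschitz bijection of $[0,T]$. We define the relaxed control $\mu^c$ by
$$\mu^c_{\tau(s)}=(\Theta_s)_\#\big(v(s,\cdot)\,\mu_s/\tau'(s)\big).$$
Then $\mu^0=\mu$, and $\mu^c$ is classical whenever $\mu$ is. Denote by $Y_t\in\mathbb R^{1+n}$ the accumulated running cost together with the state.

**Lemma 3.**

(i) The map $c\mapsto Y_T[\mu^c]$ is smooth, jointly with any parameter on which the data depend smoothly. This map and its derivatives are continuous in $(c,\mu,y^0,F)$, for the weak-$*$ topology on $\mu$. Moreover, $y[\mu^c]\to y[\mu]$ uniformly as $c\to0$.

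(ii) A costate is stationary if and only if $P_T\,\partial_cY_T[\mu^c]|_{c=0}=0$ for all deformations.

(iii) Pontryagin costates are stationary.

*Proof.* Along $\mu^c$, we have
$$\frac d{ds}Y_{\tau(s)}=\int_U v(s,u)\,F\big(\tau(s),\Theta_s(u),y_{\tau(s)}\big)\,d\mu_s(u).$$
This equation and its variational equations are driven by $\mu$ and have continuous integrands. Hence (i) follows from A.1.

Let $e$ be the primitive of $\int_U\partial_tH\,d\mu_t$ normalized by $\int(H-e)\,d\mu=0$. The derivative of $v$ with respect to $c_j$ at $0$ is $\bar w_j=w_j-T^{-1}\int w_j\,d\mu$. The corresponding derivative $\delta\tau$ of $\tau$ vanishes at $0$ and at $T$. The costate equation and an integration by parts give
$$\begin{aligned}P_T\,\partial_{c_j}Y_T&=\int\big(\bar w_jH+\partial_tH\,\delta\tau+\chi_jH_u\xi_j\big)\,d\mu\\&=\int\big(w_j(H-e)+\chi_jH_u\xi_j\big)\,d\mu.\end{aligned}$$
The functions $w_j$ and $\chi_j$ are arbitrary, and $\xi_j$ can be multiplied by any smooth function of $u$. So all these integrals vanish if and only if (2.1) holds $\mu$-a.e. By continuity, this means everywhere on the support, which proves (ii).

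For a Pontryagin costate, set $e_t=\min_UH$. This function is Lipschitz. Condition (2.1) holds because the flows of tangent fields preserve $U$. For a.a. $t$ and all $u\in\operatorname{supp}\mu_t$, the nonnegative function $s\mapsto H(s,u,y_s,P_s)-e_s$ vanishes at $t$ and is differentiable there. Thus
$$\dot e_t=\partial_tH+H_y\dot y_t+\dot p_tf.$$
After integration against $\mu_t$, the last two terms cancel. This proves (iii). □

The *active set* $A$ of a feasible control consists of the equalities and of the active inequalities.

**Definition 4.** A feasible control is *regular* if, for some deformation, $c\mapsto\Phi_A(y_T[\mu^c])$ is a submersion at $0$.

**Lemma 5.** A regular strong solution has no abnormal multiplier, and has exactly one multiplier with $\rho=1$.

*Proof.* A multiplier exists by A.1. By lemma 3, every multiplier satisfies $\rho\,\partial_cJ+\lambda_A\,\partial_c\Phi_A=0$. Since $\partial_c\Phi_A$ is onto and $\lambda$ vanishes outside $A$, this determines $\lambda$ linearly from $\rho$. □

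The absence of abnormal multipliers is the dual form of the qualification condition of [4].

## 3 Generic uniqueness of the costate

### 3.1 Statement

**Theorem 6.** There are residual sets $\mathcal G\subset\mathcal D$ and $\mathcal G_a\subset\mathcal D_a$ with the following property. Let $\mu$ be a relaxed control of corank at least two, on any compact time interval and from any initial state.

(i) If $F\in\mathcal G$, then $\mu$ is bang-bang with at most $3n-2$ switchings.

(ii) If $F\in\mathcal G_a$ and $U$ has no vertex, then the trajectory is constant.

(iii) If $F\in\mathcal G_a$ and the trajectory contains no equilibrium, then $\mu$ is bang-bang.

No optimality is assumed here. For the proof, we write two independent costates as the rows of a matrix $Q=(\rho,q)$ of rank two, with $\rho\in\mathbb R^2$ and $q\in\mathbb R^{2\times n}$. We set
$$x=(t,y,\rho,q),\qquad G(x,u)=QF(t,u,y)\in\mathbb R^2,\qquad X(x,u)=(1,f,0,-G_y).$$
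Then $\dot x_t=\int_UX(x_t,u)\,d\mu_t(u)$.

Cover each stratum by countably many charts. Given $\nu$ charts $u_i=u_i(v_i)$ of dimensions $m_i\ge0$, we write $f_i,G_i,X_i$ for $f,G,X$ evaluated at $u_i(v_i)$. We also set
$$r=m_1+\dots+m_\nu+\nu-1.$$
A smooth function is *flat* at a point if its Taylor series there is zero.

**Definition 7.** A *formal arc* consists of $\nu$ charts with $r\ge1$ and of a smooth germ $s\mapsto(x,v_1,\dots,v_\nu,\alpha)$ at $s=0$, with $\alpha\in\mathbb R^\nu$, such that:

- $t=t_0+s$, $\rho$ is constant, and $\sum_i\alpha_i=1$;
- at $s=0$, the matrix $Q$ has rank two and the points $u_i$ are distinct;
- the following functions are flat at $s=0$:
$$\dot y-\sum_i\alpha_if_i,\qquad\dot q+\sum_i\alpha_i\,\partial_yG_i,\qquad\partial_{v_i}G_i\ \ (i\ge1),\qquad G_i-G_1\ \ (i\ge2).\tag{3.1}$$

A *vertical arc* consists of one chart, a fixed $x$ with $Q$ of rank two, and a smooth germ $v_1(s)$ such that $\dot v_1(0)\ne0$ and $\partial_{v_1}G_1(x,v_1(s))$ is flat at $0$.

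The weights $\alpha_i$ may have either sign. System (3.1) has $3n+2r$ equations for $3n+r$ unknown functions.

### 3.2 From measurable controls to formal arcs

The results of this subsection hold for every $F$.

**Lemma 8.** Let $\mathcal R$ be a unital ring of smooth functions near a point $z_0$ of a Euclidean space, stable under partial differentiation. Let $I=\{g\in\mathcal R: g(z_0)=0\}$. Choose $g_1,\dots,g_l\in I$ whose differentials at $z_0$ form a basis of the span of $\{dg(z_0):g\in I\}$. Let $Z$ be the germ of manifold $\{g_1=\dots=g_l=0\}$.

(i) There are vector fields $D_j$ with coefficients in $\mathcal R$ that are tangent to $Z$ and span $T_{z_0}Z$.

(ii) The restriction to $Z$ of every $g\in I$ is flat at $z_0$.

(iii) Let $B$ be a matrix with entries in $\mathcal R$ and let $a_0\in\ker B(z_0)$. There is a smooth map $a$ such that $a(z_0)=a_0$ and $Ba|_Z$ is flat at $z_0$.

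*Proof.* Order the coordinates so that $\partial(g_1,\dots,g_l)/\partial(z_1,\dots,z_l)$ is invertible at $z_0$. For $j>l$, set
$$D_jg=\det\frac{\partial(g_1,\dots,g_l,g)}{\partial(z_1,\dots,z_l,z_j)}.$$
These fields satisfy (i). If $g\in I$, then $dg(z_0)$ is a combination of the $dg_i(z_0)$, so that $D_jg\in I$. Iterating gives (ii).

For (iii), choose an invertible square block of $B(z_0)$ of maximal size. Keep constant the components of $a$ outside its columns. Determine the other components by solving the rows of $Ba=0$ that belong to the block. Each remaining row of $Ba$ is a linear combination of minors of the next size, divided by the determinant of the block. These minors belong to $I$, and (ii) applies. □

Let $M_t=\{u:(t,u)\in\operatorname{supp}\mu\}$. This set is nonempty and compact, and is upper semicontinuous in $t$.

**Lemma 9.** Let $\mu$ have corank at least two. For all but countably many $t$, one of the following holds:

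(a) $M_t$ is a single vertex;

(b) there is a vertical arc;

(c) there is a formal arc such that $\dot y(0)$ is a cluster value of $(y_{t'}-y_t)/(t'-t)$ as $t'\to t$.

*Proof.* Form $x_t$ with two independent stationary costates. We only consider times at which (a) fails.

▷ *First step: a countable classification of times.* For each such $t$, choose distinct points $u_1,\dots,u_\nu\in M_t$ such that the vectors $X(x_t,u_i)$ span the same space as $X(x_t,M_t)$. Since (a) fails, we can arrange that $r\ge1$. Choose charts around these points and set $z_t=(x_t,v_1,\dots,v_\nu)$.

Let $\mathcal R$ be the ring generated by the components of the $X_i$ and $G_i$ and by all their partial derivatives. It is countable and depends only on the charts. Choose $g_1,\dots,g_l$ at $z_t$ as in lemma 8. By (2.1) and hypothesis 1, the components of $\partial_{v_i}G_i$ and of $G_i-G_1$ belong to $I$.

Label $t$ by its charts and by $(g_1,\dots,g_l)$. There are countably many labels. For each of them, the set of points $z_t$ has at most countably many isolated points. Discard the corresponding times. For any other $t$, there are times $t_j\ne t$ with the same label such that $z_{t_j}\to z_t$. In particular, $z_{t_j}\in Z$ for large $j$.

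▷ *Second step: a tangent vector.* Along a subsequence,
$$\frac{z_{t_j}-z_t}{|z_{t_j}-z_t|}\to\eta\in T_{z_t}Z,\qquad\frac{t_j-t}{|z_{t_j}-z_t|}\to\kappa,\qquad\frac{x_{t_j}-x_t}{t_j-t}\to\bar X.$$
By upper semicontinuity, $\bar X\in\operatorname{conv}X(x_t,M_t)$. Hence $\bar X=\sum_i\alpha_iX_i(z_t)$ for some real numbers $\alpha_i$. The time component gives $\sum_i\alpha_i=1$. Denoting by $\pi$ the projection on $x$, we have $\pi\eta=\kappa\bar X$.

▷ *Third step: integration.* Suppose that $\kappa\ne0$. Writing $\eta/\kappa=\sum_ja_jD_j(z_t)$, we obtain a solution at $z_t$ of the linear system
$$\sum_ja_j\,\pi D_j-\sum_i\alpha_iX_i=0.$$
Extend $(a,\alpha)$ by lemma 8(iii), and divide the extension by $\sum_i\alpha_i(z)$. The integral curve of $\sum_ja_jD_j$ through $z_t$ stays in $Z$. Along it, $\dot x-\sum_i\alpha_iX_i$ and all the elements of $I$ are flat. After a flat modification of $t(s)$ and $\rho(s)$, this is a formal arc satisfying (c).

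If $\kappa=0$, apply the same argument to $\eta$ and to the system $\sum_ja_j\pi D_j=0$. Then $x(s)$ is constant up to a flat term. Since $\eta\neq0$, some $\dot v_i(0)$ is nonzero, and (b) holds. □

### 3.3 Transversality

**Lemma 10.** Let $\mathcal E$ be $\mathcal D$ or $\mathcal D_a$, and let $\mathcal O\subset\mathcal E\times\mathbb R^D$ be open. Let $E:\mathcal O\to\mathbb R^{D'}$ be continuous, and smooth on finite-dimensional affine subspaces. Assume that $D'>D$ and that the directional derivatives of $E$ span $\mathbb R^{D'}$ at each zero. Then $E(F,\cdot)$ has no zero for a residual set of $F$.

*Proof.* The set $\mathcal O$ is a countable union of closed sets $C$ with bounded projection on $\mathbb R^D$. The set of $F$ having a zero in a given $C$ is closed. We show that it has empty interior.

Fix $F_0$. By compactness, there is a finite-dimensional space $L\subset\mathcal E$ such that the restriction of $E$ to $(F_0+L)\times\mathbb R^D$ is a submersion at all its zeros in $C$ with $F$ close to $F_0$. These zeros lie in a manifold of dimension $\dim L+D-D'<\dim L$. Their projection on $F_0+L$ is therefore negligible. □

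**Lemma 11.** For a residual set of $F\in\mathcal D$, there is no vertical arc and no formal arc. For a residual set of $F\in\mathcal D_a$, there is no vertical arc and no formal arc with $\dot y(0)\ne0$.

*Proof.* There are countably many choices of charts, so we fix one.

▷ *Formal arcs.* Let $E$ be the jet of order $N$ of (3.1) at $0$. It depends on $F$, on $(t_0,\rho)$, and on the jets of order $N+1$ of the unknown functions. Thus
$$D=3+(3n+r)(N+2),\qquad D'=(3n+2r)(N+1).$$
The difference $D'-D=rN-3n-3$ is positive for large $N$. It remains to prove that $E$ is a submersion.

Represent the jets by polynomial curves. Choose a smooth function $\sigma(t,y)$ such that $\sigma(t_0+s,y(s))=s$ near $s=0$. In $\mathcal D$, take $\sigma=t-t_0$. In $\mathcal D_a$, take a function of $y$ alone, which is possible since $\dot y(0)\ne0$.

Let $R(s)$ be a smooth right inverse of $Q(s)$. Extend the $i$-th chart to a smooth map $\hat v_i(u)$ on a neighborhood of $u_i(v_i(0))$ in $\mathbb R^m$. Near the $i$-th base point, we perturb $F$ by
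$$\delta F=R(\sigma)\big[h_i(\sigma)+B_i(\sigma)\big(\hat v_i(u)-v_i(\sigma)\big)\big].$$
Here $h_i(s)\in\mathbb R^2$ and $B_i(s)\in\mathbb R^{2\times m_i}$ are smooth, and we impose $\sum_i\alpha_ih_i=0$. The base points are distinct, so these germs extend to a single element of $\mathcal E$. Along the curve, this perturbation gives
$$\delta G_i=h_i,\qquad\delta(\partial_{v_i}G_i)=B_i,\qquad\delta(\partial_yG_i)=(\dot h_i+Q\dot Rh_i-B_i\dot v_i)\,\sigma_y.$$

Let us also perturb $(y,q)$ by a curve $\zeta$. Since $\sum_i\alpha_i\dot h_i=-\sum_i\dot\alpha_ih_i$, the variation of the first two functions in (3.1) has the form
$$\dot\zeta+L_0\zeta+L_1(h,B).$$
The variations of the others have the form
$$B_i+L_{2,i}\zeta\qquad\text{and}\qquad h_i-h_1+L_{3,i}\zeta.$$
All the $L$'s are linear maps that depend smoothly on $s$ and involve no differentiation.

Prescribe these variations arbitrarily. The last two, together with $\sum_i\alpha_ih_i=0$, express $(h,B)$ as an affine function of $\zeta$. The first one then becomes a linear differential equation for $\zeta$, which has a solution. Hence $E$ is a submersion, and lemma 10 applies.

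▷ *Vertical arcs.* The jet of order $N$ gives $2m_1(N+1)$ equations in $3n+3+m_1(N+1)$ variables, with $m_1\ge1$. Choose a function $\sigma$ on the chart such that $\sigma(v_1(s))=s$. Use the same formula for $\delta F$, with $R$ constant, $B_1$ arbitrary and $\dot h_1=B_1\dot v_1$. Then
$$\delta(\partial_{v_1}G_1)=B_1+(\dot h_1-B_1\dot v_1)\sigma_{v_1}=B_1.$$
Lemma 10 applies again for large $N$. □

Given vertices $u_0,\dots,u_N$ with $u_{j-1}\ne u_j$, a *chain of length $N$* is a continuous curve $x$ with times $t_1<\dots<t_N$, such that $Q$ has rank two, $\dot x=X(x,u_j)$ on $(t_j,t_{j+1})$, and
$$E_j:=G(x_{t_j},u_j)-G(x_{t_j},u_{j-1})=0,\qquad j=1,\dots,N.$$
The chain is *simple* if $y_{t_j}\notin y([t_1,t_{j-1}])$ for all $j\ge2$.

**Lemma 12.** For a residual set of $F\in\mathcal D$, there is no chain of length $3n-1$. For a residual set of $F\in\mathcal D_a$, there is no simple one.

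*Proof.* Multiplying $Q$ by a constant invertible matrix, we may assume that two columns of $Q_{t_1}$ form the identity. Fix these columns and the vertices. The curve is then determined by $D=N+n+2(n-1)$ numbers. There are $D'=2N$ equations, and $D'>D$ for $N=3n-1$. Simplicity is an open condition.

Perturb $F$ in a small neighborhood of $(t_j,u_j,y_{t_j})$, or of $(u_j,y_{t_j})$ in the autonomous case. This changes neither the curve on $[t_1,t_j]$ nor $E_1,\dots,E_{j-1}$. Indeed, the last arc before $t_j$ uses $u_{j-1}\ne u_j$, and the earlier arcs avoid the neighborhood. It changes $E_j$ by $Q_{t_j}\delta F$, which is arbitrary. By triangularity, $E$ is a submersion, and lemma 10 applies. □

### 3.4 Proof of theorem 6

Let $\mathcal G$ and $\mathcal G_a$ be the intersections of the residual sets of lemmas 11 and 12.

In case (ii), alternatives (a) and (b) of lemma 9 are impossible. Alternative (c) is impossible wherever $\dot y_t$ exists and is nonzero. Hence $\dot y=0$ almost everywhere.

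In case (iii), the cluster values in (c) belong to $\operatorname{conv}f(U,y_t)$ and are nonzero. In cases (i) and (iii), $M_t$ is therefore a single vertex for all but countably many $t$. As there are finitely many vertices, every $M_t$ consists of vertices.

The set $\Sigma$ of times at which $M_t$ has several elements is closed and countable. The control is constant on each component of its complement. An isolated interior point of $\Sigma$ is a switching time between two distinct vertices, at which $G$ takes equal values by (2.1).

Suppose that $\Sigma$ is infinite. Its set of accumulation points is nonempty, compact and countable, so it has an isolated point $t^*$. On one side of $t^*$, there is an infinite sequence of consecutive switchings converging to $t^*$. This gives chains of every length, arbitrarily close to $t^*$.

In case (iii), some linear form is positive on $f(U,y)$ for all $y$ near $y_{t^*}$. The trajectory is then injective near $t^*$, so these chains are simple. In both cases, lemma 12 is contradicted.

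Hence $\Sigma$ is finite. In case (i), lemma 12 bounds the number of switchings by $3n-2$. □

**Remark 13.** If $U$ has no vertex, the conclusion of (i) says that all controls have corank at most one. For fixed $T$ and $y^0$, this property is open in $F$, by lemma 3 and the compactness of the set of relaxed controls. It then holds on an open dense subset of $\mathcal D$.

## 4 A Sard theorem for strong solutions

We use theorem 6 through the following property, which does not involve $\phi$, $\Phi$ or $K$.

**Hypothesis 14.** Every relaxed control of corank at least two, starting from $y^0$, is bang-bang or has a constant trajectory.

It holds for all $T$ and $y^0$ if $F\in\mathcal G$. It holds for $F\in\mathcal G_a$ if $U$ has no vertex, or if no trajectory from $y^0$ meets an equilibrium.

### 4.1 Folds of an arbitrary set

Let $S\subset\mathbb R^{1+k}$ be any set. A *fold* of $S$ is a triple $(z,\mathbf n,d)$, where $\mathbf n$ and $d$ are orthogonal unit vectors, such that:

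- $S$ contains a $C^2$ hypersurface through $z$ with normal $\mathbf n$ at $z$;
- $z-\sigma d\notin S$ for all small $\sigma>0$.

Let $Z_d$ be the set of points $z$ occurring in a fold with direction $d$. From now on, dimension means Hausdorff dimension.

**Lemma 15.**

(i) For every $d$, the orthogonal projection of $Z_d$ on $d^\perp$ has dimension at most $k-\frac12$.

(ii) For almost every $d$, the set $Z_d$ has dimension at most $k-1$.

*Proof.* ▷ *First step: comparison of nearby folds.* For each fold, choose an integer $j\geq1$ and a $C^2$ function $\omega$ on the ball $B(z,2/j)$ such that
$$\omega(z)=0,\qquad\nabla\omega(z)=\mathbf n,\qquad|\nabla^2\omega|\le j,\qquad\{\omega=0\}\subset S,$$
and such that $z-\sigma d\notin S$ for $0<\sigma\le1/j$. Then $|\nabla\omega|\le3$ and $\omega(z-d/j)\ne0$. Changing the signs of $\omega$ and $\mathbf n$ if necessary, we have $\omega(z-d/j)>1/i$ for some integer $i\geq1$.

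Split the folds with given $(i,j)$ into countably many classes of diameter at most $\eta$, where $6\eta<1/i$ and $(1+j)\eta\le\frac14$. It suffices to treat one class.

Let $(z,\mathbf n,d)$ and $(z',\mathbf n',d')$ belong to this class, and write $\Delta z=z'-z$, and similarly for other quantities. The function $\sigma\mapsto\omega(z'-\sigma d')$ is positive at $1/j$ and has no zero in $(0,1/j]$. Hence $\omega(z')\ge0$. By Taylor's formula and by symmetry,
$$\mathbf n\cdot\Delta z\ge-j|\Delta z|^2,\qquad\mathbf n'\cdot\Delta z\le j|\Delta z|^2.\tag{4.1}$$

▷ *Second step: proof of (i).* Keep the folds of the class that have direction $d$, and let $\mathbf n_0$ be one of their normals. Write $z=\sigma d+\beta\mathbf n_0+\tilde z$, where $\tilde z$ is orthogonal to $d$ and $\mathbf n_0$. All the normals are orthogonal to $d$, so (4.1) gives
$$|\Delta\beta|\le j|\Delta\sigma|^2+(1+j)\eta\,\big(|\Delta\beta|+|\Delta\tilde z|\big).$$
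Therefore $|\Delta\beta|\le|\Delta\tilde z|+2j|\Delta\sigma|^2$.

Divide the range of $\tilde z$ into cubes of side $\delta$, and the range of $\sigma$ into intervals of length $\sqrt\delta$. This gives $O(\delta^{-(k-1/2)})$ cells. Over each cell, the points $(\beta,\tilde z)$ form a set of diameter $O(\delta)$. This proves (i).

▷ *Third step: proof of (ii).* We use Minty's change of variables $\zeta=z-\varepsilon\mathbf n$, with $\varepsilon=1/(8j)$. By (4.1), $\Delta\mathbf n\cdot\Delta z\le2j|\Delta z|^2$. Hence
$$|\Delta\zeta|^2\ge\tfrac12|\Delta z|^2+\varepsilon^2|\Delta\mathbf n|^2,\qquad\text{and so}\qquad|\Delta z|+\varepsilon|\Delta\mathbf n|\le2|\Delta\zeta|.$$
Let $\mathbf n_0$ be a normal of the class. By (4.1), $|\mathbf n_0\cdot\Delta z|\le(1+j)\eta|\Delta z|$. Since $(\mathbf n+\mathbf n')\cdot\Delta\mathbf n=0$, we also have $|\mathbf n_0\cdot\Delta\mathbf n|\le\eta|\Delta\mathbf n|$. It follows that $|\mathbf n_0\cdot\Delta\zeta|\le\frac12|\Delta\zeta|$.

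Thus $(z,\mathbf n)$ is a Lipschitz function of the projection of $\zeta$ on $\mathbf n_0^\perp\simeq\mathbb R^k$. Given $\mathbf n$, the vector $d$ lies in a $(k-1)$-sphere that depends smoothly on $\mathbf n$. The class therefore has finite $\mathcal H^{2k-1}$ measure. We conclude with Eilenberg's inequality (A.2), applied to the map $(z,\mathbf n,d)\mapsto d$. □

### 4.2 Regularity of strong solutions

**Theorem 16.** Assume hypothesis 14, and let $\phi$ and $\Phi$ be any smooth maps. There is a set $\mathcal N\subset\mathbb R^k$ of dimension at most $k-\frac12$ such that, for $b\notin\mathcal N$, every relaxed or classical strong solution of $(\mathcal P_b)$ is regular. In particular, it has no abnormal multiplier and exactly one multiplier with $\rho=1$.

*Proof.* A control with empty active set is regular. Fix $A\neq\emptyset$. It suffices to prove that the values $b_A=\Phi_A(y_T)$ of nonregular strong solutions with active set $A$ form a set of dimension at most $|A|-\frac12$.

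▷ *First step: finite-dimensional exceptions.* We discard:

- the point $\Phi_A(y^0)$;
- the critical values of $\Phi_A$;
- for each finite sequence of vertices, the critical values of the smooth map sending the switching times to $\Phi_A(y_T)$, a control without switching counting as critical.

By A.2, the discarded set has dimension at most $|A|-1$.

Let $\mu$ be a nonregular strong solution whose value $b_A$ has not been discarded. Its trajectory is not constant. It is not bang-bang either, since deformations with $w_j=w_j(s)$ move the switching times independently. Its corank is thus at most one.

▷ *Second step: a fold.* Fix a countable base of open sets of $C([0,T];\mathbb R^n)$. Choose a member $\mathcal B$ that contains $y[\mu]$, lies in the neighborhood of optimality, and keeps the inactive constraints strict. Set
$$S=\big\{\big(J(\mu'),\Phi_A(y_T[\mu'])\big):\ y[\mu']\in\mathcal B\big\},$$
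where $\mu'$ is relaxed or classical according to the case. Only countably many sets $S$ arise in this way.

Choose a deformation whose first-order variations of $Y_T$ span those of all deformations. Consider the map
$$\Psi(c)=\big(J(\mu^c),\Phi_A(y_T[\mu^c])\big),$$
which takes its values in $S$ for small $c$. By lemma 3, a covector $(\rho,\lambda)$ annihilates the range of $\Psi'(0)$ if and only if $(\rho,\rho\phi'+\lambda\Phi_A')$ is the final value of a stationary costate. This correspondence is injective, because $\Phi_A'(y_T)$ is onto. Hence the range has codimension at most one.

Since $\mu$ is not regular, the range is annihilated by some $(0,\lambda)\ne0$. It is therefore a hyperplane containing $d=(1,0)$. Restricting $\Psi$ to $|A|$ suitable parameters, we obtain a hypersurface in $S$ that is tangent to $d$ at $z=\Psi(0)$.

By optimality, $z-\sigma d\notin S$ for $\sigma>0$. Thus $z\in Z_d$, and $b_A$ is its projection on $d^\perp$. Lemma 15(i) gives the bound, and lemma 5 gives the last assertion. □

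The exceptional set contains the boundary of the set of feasible right-hand sides, so its dimension is in general at least $k-1$. The bound $k-1$ holds after adding to the constraints almost any multiple of the cost.

**Proposition 17.** Assume that $\Phi$ is a submersion and that every control of corank at least two is bang-bang. Replace $\Phi(y_T[\mu])$ by $\Phi(y_T[\mu])+\gamma J(\mu)$ in $(\mathcal P_b)$ and in definition 4. For almost every $\gamma\in\mathbb R^k$, the set of $b$ admitting a nonregular strong solution has dimension at most $k-1$.

*Proof.* Bang-bang controls are treated as before. For the other controls, we use the same map $\Psi$ and the same countable family of sets $S$, which does not depend on $\gamma$.

A nonregular solution now gives an annihilating covector $(\lambda\gamma_A,\lambda)$. It is orthogonal to the unit vector $d$ in the direction $(1,-\gamma_A)$. A small displacement along $-d$ lowers the cost and preserves the active constraints. It also keeps the other constraints strict if $\mathcal B$ is small. Hence $z\in Z_d$.

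Finally, $b_A$ is a linear image of $z$, and $\gamma_A\mapsto d$ is a diffeomorphism onto an open hemisphere. Lemma 15(ii) concludes. □

## 5 Sensitivity analysis

### 5.1 Expansion of the value function

Let $\Omega$ be the set of feasible $b$ for which all the solutions of $(\mathcal P_b)$ are regular. Under hypothesis 14, it contains every feasible $b\notin\mathcal N$.

Fix $b\in\Omega$. Consider any smooth data $F(t,u,y,\theta)$, $y^0(\theta)$, $\phi(y,\theta)$ and $\Phi(y,\theta)$, where $\theta$ is finite-dimensional and $F$ is bounded together with each of its derivatives. Assume that they reduce to $F$, $y^0$, $\phi$ and $\Phi-b$ at $\theta=0$. The perturbation need not be generic. Let $V(\theta)$ be the relaxed value under the constraint $\Phi(y_T,\theta)\in K$, and let $\mathcal S(\theta)$ be the set of solutions.

**Theorem 18.** Let $b\in\Omega$. There is a ball $O$ centered at $0$ on which the following assertions hold.

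(i) The set $\mathcal S(\theta)$ is nonempty and its elements are regular. In particular, $\Omega$ is open.

(ii) The infimum of the cost over feasible classical controls is equal to $V(\theta)$.

(iii) The function $V$ is semiconcave, and
$$V'(\theta;h)=\min_{\mu\in\mathcal S(\theta)}\mathcal L_\theta(\mu)\,h,\qquad\mathcal L_\theta(\mu):=p_0\,y^0_\theta+\int H_\theta\,d\mu+\phi_\theta+\lambda\Phi_\theta,$$
where $(1,\lambda)$ is the multiplier of $\mu$ and $(1,p)$ its costate.

(iv) For almost every $\theta$, all the solutions give the same $\mathcal L_\theta$, and there is a symmetric matrix $D^2V(\theta)$ such that
$$V(\theta+h)=V(\theta)+\mathcal L_\theta h+\tfrac12D^2V(\theta)(h,h)+o(|h|^2).$$

*Proof.* ▷ *First step: restoration of feasibility.* Let $\bar\mu\in\mathcal S(0)$ have active set $A$. Choose a deformation with $|A|$ parameters for which $\partial_c\Phi_A$ is invertible. By lemma 3 and the implicit function theorem, the equation
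$$\Phi_A(y_T[\mu^c,\theta],\theta)=\beta$$
has a unique small solution $c(\mu,\theta,\beta)$, for $\mu$ in a weak-$*$ neighborhood of $\bar\mu$ and for small $(\theta,\beta)$.

Let $W(\mu,\theta,\beta)$ be the cost of the corresponding control. It is smooth in $\theta$, and it is jointly continuous together with its derivatives. Shrink the neighborhoods so that $W_{\theta\theta}$ is bounded, $\partial_c\Phi_A$ stays invertible, and the constraints outside $A$ stay strict. Denoting by $K_A$ the projection of $K$, we obtain
$$V(\theta)\le W(\mu,\theta,\beta)\qquad\text{for }\beta\in K_A.\tag{5.1}$$

Taking $\mu=\bar\mu$ and $\beta=0$ shows that $V$ is finite near $0$ and upper semicontinuous at $0$. By compactness, solutions exist, and their cluster points as $\theta\to0$ belong to $\mathcal S(0)$.

Shrink the neighborhoods of $\bar\mu$ and of $\theta=0$ again, so that $\Phi_A(y_T[\mu,\theta],\theta)$ stays in the permitted range of $\beta$. Cover the compact set $\mathcal S(0)$ by finitely many of these neighborhoods. They contain $\mathcal S(\theta)$ for all $\theta$ in a small ball $O$. This proves (i).

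▷ *Second step: smooth upper supports.* Let $\mu\in\mathcal S(\theta)$ and set $\beta=\Phi_A(y_T[\mu,\theta],\theta)$. Then $c(\mu,\theta,\beta)=0$. By (5.1), the function $W(\mu,\cdot,\beta)$ lies above $V$ on $O$ and touches it at $\theta$. Thus $V$ is an infimum of functions with uniformly bounded Hessians, and is semiconcave.

Since $\partial_cJ+\lambda_A\partial_c\Phi_A=0$, the derivative $W_\theta$ at the contact point is the derivative of $J+\lambda\Phi$ at fixed $\mu$. By the costate equation, it is $\mathcal L_\theta(\mu)$. This gives the upper bound on the difference quotients in (iii).

For the lower bound, take $\mu^s\in\mathcal S(\theta+sh)$ and evaluate its upper support at $\theta$:
$$V(\theta+sh)-V(\theta)\ge s\,W_\theta(\mu^s,\theta+sh,\beta^s)\,h-O(s^2).$$
The cluster points of $\mu^s$ as $s\downarrow0$ belong to $\mathcal S(\theta)$, and $W_\theta$ is continuous. This proves (iii). Assertion (iv) follows from A.3.

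▷ *Third step: classical controls.* With the same $\mu$ and $\beta$, let classical controls $u^j$ converge to $\mu$. Their deformations with parameter $c(u^j,\theta,\beta)$ are classical and feasible. Their costs $W(u^j,\theta,\beta)$ tend to $V(\theta)$, which proves (ii). □

### 5.2 Final states, multipliers and uniqueness

We now add a term $a\cdot y_T$ to the cost, and denote the resulting cost and value by $J_a$ and $V(a,b)$.

**Corollary 19.** Assume hypothesis 14. For almost every $(a,b)$ with $b$ feasible:

(i) all the solutions have the same final state $\bar y_T$ and the same multiplier $(1,\lambda)$;

(ii) every selection of optimal final states and of their multipliers is differentiable at $(a,b)$;

(iii) $\lambda_i>0$ for every active inequality;

(iv) there is $\kappa>0$ such that $J_a(\mu)\ge V(a,b)+\kappa|y_T[\mu]-\bar y_T|^2$ for every feasible $\mu$.

*Proof.* The feasible pairs for which all the solutions are regular form an open set, by theorem 18. This set has full measure among feasible pairs, by theorem 16 and Fubini's theorem. On it, $V$ is locally semiconcave, and each solution gives the supergradient $(y_T,-\lambda)$. Assertions (i) and (ii) follow from A.3.

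Suppose that $\lambda_i=0$ and $\Phi_i(\bar y_T)=b_i$ on a set of positive measure. At almost every point of this set, the derivatives of $\lambda_i$ and of $\Phi_i(\bar y_T)-b_i$ vanish. The symmetry of $D^2V$ gives $\partial_{b_i}\bar y_T=-\partial_a\lambda_i=0$. Then $\partial_{b_i}(\Phi_i(\bar y_T)-b_i)=-1$, a contradiction. This proves (iii).

For feasible $\mu$ and small $h$, the second-order expansion gives
$$J_a(\mu)+h\cdot y_T[\mu]\ge V(a+h,b)\ge V(a,b)+h\cdot\bar y_T-C|h|^2.$$
The final states are bounded, so we may take $h=-\varepsilon(y_T[\mu]-\bar y_T)$ with a fixed small $\varepsilon$. This proves (iv). □

An argument in the style of Mañé [15] gives uniqueness of the control itself. The residual set now depends on the boundary data.

**Proposition 20.** Fix $T$, $y^0$, $\phi$, $\Phi$ and $K$. For a residual set of $F\in\mathcal D$, problem $(\mathcal P_b)$ has exactly one solution for almost every feasible $b$.

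*Proof.* Let $(\psi_i)$ be smooth compactly supported functions of $(t,u)$ whose restrictions are dense in $C([0,T]\times U)$. Call a feasible pair $(F,b)$ *$j$-good* if all its solutions are regular and, for each $i\le j$, the integral $\int\psi_i\,d\mu$ oscillates by less than $1/j$ over them.

The first step of the proof of theorem 18 uses only continuity in the parameter. It shows that the $j$-good pairs form an open set. The feasible pairs form a closed set. Hence the measure $m_j(F)$ of the feasible $b$ with $|b|\le j$ that are not $j$-good is upper semicontinuous in $F$. It suffices to show that the open set $\{m_j<1/j\}$ is dense.

Take $F\in\mathcal G$ and replace $\ell$ by $\ell+\sum_{i\le j}\theta_i\psi_i$. For small $\theta$, the $b$ with $|b|\le j$ that admit a nonregular solution have measure less than $1/j$, by theorem 16 and the same semicontinuity.

For each feasible $b$, the value is concave in $\theta$. At its points of differentiability, all the solutions give the same integrals $\int\psi_i\,d\mu$, $i\le j$. By Fubini's theorem, $m_j<1/j$ for almost every small $\theta$. □

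### 5.3 Regularization of rough initial costs

Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and let $T>0$. We free the initial state and set
$$V_g(b)=\min\Big\{g(y_0)+\int\ell\,d\mu\ :\ y_T=b\Big\}.$$
This is the evolution associated with the Hamilton–Jacobi equation $\partial_tV+\max_u(\nabla V\cdot f-\ell)=0$. Its regularizing effect is classical for uniformly convex Hamiltonians [8]. Here the Hamiltonian may be very degenerate, since $U$ can be a circle.

**Theorem 21.** Assume that $U$ has no vertex and that $F\in\mathcal G$.

(i) The function $V_g$ is locally semiconcave on an open set whose complement in $\{V_g<+\infty\}$ has dimension at most $n-\frac12$.

(ii) If $g$ is finite and locally Hölder continuous with exponent greater than $\frac12$, then $V_g$ is locally semiconcave everywhere.

If $U$ has no vertex and $F\in\mathcal G_a$, both assertions hold outside the closed set of equilibria.

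*Proof.* By theorem 6, every control ending at a point under consideration has corank at most one. We use the constraint map $\Phi(y)=y$ and deform $\mu$ without changing $y_0$. Let $S$ be the set of all attainable pairs (finite cost, final state).

As in the second step of the proof of theorem 16, a nonregular solution at $b$ gives a fold of $S$ at $(V_g(b),b)$, with direction $(1,0)$. By lemma 15, such points $b$ form a set of dimension at most $n-\frac12$.

At any other point where $V_g$ is finite, we repeat the first two steps of the proof of theorem 18, with $(y_0,\mu)$ in place of $\mu$ and $b$ as parameter. The compactness argument is unchanged, because $f$ is bounded and $g$ is lower semicontinuous. The term $g(y_0)$ only adds a constant to each upper support. This proves (i).

In (ii), $V_g$ is locally Hölder continuous with the same exponent as $g$, since backward trajectories depend on $b$ in a uniformly Lipschitz way. A fold would give a curve $(V_g(b)-\sigma,\ b+O(\sigma^2))$ in $S$. Then $V_g(b+O(\sigma^2))\le V_g(b)-\sigma$, which is impossible for an exponent greater than $\frac12$. All the solutions are therefore regular. □

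## 6 Three examples

When necessary, the data below are cut off outside a large ball.

### 6.1 An abnormal solution of corank one

Let $U=\{-1,1\}$, $\dot y_1=u$, $\dot y_2=y_1^2$ and $y^0=0$. We minimize $\int_0^Ty_1\,dt$ subject to $y_{2,T}=b$.

For $b=0$, the only feasible control is $\mu_t=\frac12(\delta_{-1}+\delta_1)$, so the classical problem is infeasible. Stationarity forces $p_1=0$, and then $\rho=0$. The solution has corank one and is abnormal.

The Cauchy–Schwarz inequality gives $V(b)\ge-\sqrt{Tb}$. Moving down to a small constant level and sliding along it shows that $V(b)\sim-\sqrt{Tb}$ as $b\downarrow0$. This is the fold used in theorem 16.

### 6.2 Genericity cannot be omitted

Let $T=1$, $U=\{0,1\}$, $\ell=\phi=0$, $y^0=0$ and $\dot y=a(t)u$, with the constraint $y_T=b$. Choose a smooth function $a\ge0$ that vanishes at each point $1/j$ and has integral $2^{-j}$ on $[1/(j+1),1/j]$.

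Consider a control equal to a constant $u_j$ on each of these intervals. All its costates are stationary, with $e_t=p\,a(t)u_t$. It is therefore a nonregular solution for $b=\sum_j2^{-j}u_j$. These values fill the whole feasible interval $[0,1]$.

### 6.3 Vertices prevent regularization

Let $n=1$ and $U=\{-1,1\}$, and let $(\ell,f)$ be close to $(0,u)$. Let $g$ be Lipschitz with $g'\ge1$ almost everywhere.

Fix the final state and compare any control with $u\equiv1$. If it spends a total time $\tau$ at $-1$, its initial state is higher by at least $\tau$, while its running cost differs by at most $\tau/2$. Hence $u\equiv1$ is optimal.

Up to a smooth term, $V_g$ is then the composition of $g$ with a diffeomorphism, and it inherits the convex corners of $g$. This happens for an open set of data, so the assumption on $U$ in theorem 21 is needed.

## A Appendix: standard results

**A.1 Relaxed controls** [21; 4, appendix A]. The set of Young measures on $[0,T]\times U$ is compact and metrizable for the weak-$*$ topology. Classical controls are dense in it. Consider a differential equation driven by $\mu$, with an integrand that is continuous and is Lipschitz in the state. Its solution depends continuously, for the uniform norm, on $\mu$, on the integrand and on the initial state. Every relaxed or classical strong solution of $(\mathcal P_b)$ has a multiplier (Pontryagin's principle).

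**A.2 Hausdorff measures** [12, 3.4.3 and 2.10.25]. The critical values of a smooth map from an open subset of a Euclidean space to $\mathbb R^k$ form a set of dimension at most $k-1$. If a set has finite $\mathcal H^{k+s}$ measure, then almost every fiber of a Lipschitz map from this set to a $k$-dimensional manifold has finite $\mathcal H^s$ measure (Eilenberg's inequality).

**A.3 Semiconcave functions** [19, theorem 13.51]. A function $V$ on a ball is *semiconcave* if $V-C|\cdot|^2$ is concave for some $C$. At almost every $\theta$, it then has a second-order Taylor expansion with a symmetric matrix $D^2V(\theta)$. Moreover, its supergradients at $\theta+h$ are equal to $\nabla V(\theta)+D^2V(\theta)h+o(|h|)$, uniformly in their choice.
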